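# Infinite-Horizon Feasibility of Exact Data-Driven Error Tubes Is Undecidable, Even with Scalar Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tube-based zonotopic predictive control propagates an error set through a matrix zonotope learned from data, allowing a different model at every step. We study the exact version of this tube, which is the best that any refinement of the set arithmetic can reach. We prove that no algorithm decides, from rational data, whether it stays in a closed box at all times. This holds for a fixed delay line with 50 states and 51 inputs, a fixed gain, one noise generator, a common quadratic Lyapunov function, and an arbitrarily small model set. For a larger plant, the data can be fixed too, and only the constraint varies. Without the Lyapunov and smallness assumptions, it is undecidable whether the tube is bounded at all noise levels below a given one. The results concern exact answers: under the Lyapunov assumption, the tube can still be approximated to any accuracy.

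## I. Introduction

Predictive controllers are increasingly designed from a recorded trajectory instead of an identified model. When the noise is bounded, one way to do so is to enclose all the models that explain the trajectory in a matrix zonotope [2], [3].

Russo and Proutiere [1] combine this enclosure with tube-based MPC [4]. They propagate an error set through the closed-loop matrix zonotope, and show that it stays in an invariant zonotope when the models share a quadratic Lyapunov function. They also point to two improvements: tighter approximations of the error set, and a weaker Lyapunov assumption.

Both improvements are limited by the *exact tube*, which the recursion produces when no set operation is over-approximated. There are reasons to hope that this limit can be analyzed exactly. The generators of a data-driven matrix zonotope have rank one. If the noise enters one state only, all the models agree outside a single row. If the true closed loop is also deadbeat and the data are accurate, the tube is a small perturbation of one that converges in finitely many steps.

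In this work, we show that exact analysis is impossible even in this case. For a delay line with 50 states, 51 inputs and zero gain, it is undecidable whether the exact tube satisfies a fixed box constraint forever (Theorem 1). For a longer delay line, one fixed data set has a tube whose valid constraints form an undecidable set (Theorem 2). When the Lyapunov and accuracy assumptions are dropped, no algorithm compares the critical noise level with a given number (Theorem 3).

The idea is to let the signs of the noise spell a word, and to design the data so that the magnitudes of the error perform a matrix computation on that word. We conclude with consequences for invariant sets, horizons and multiple Lyapunov functions.

## II. Related work

The scheme in [1] builds on the reachability analysis of [2] and the controller of [3]. The authors of [5] add terminal ingredients and prove recursive feasibility. The rank-one form of the generators is recorded in [6]. In [7], finitely many propagation steps are represented exactly by constrained polynomial zonotopes. These works provide enclosures and sufficient conditions, whereas we ask whether a test can also be necessary.

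The closest results concern switched systems with unrestricted matrices. Blondel and Tsitsiklis [8] prove that boundedness of all products of two matrices is undecidable, and Blondel and Canterini [9] do so in dimension 47. A continuous-time version appears in [10]. Optimization over a finite switching sequence is NP-hard [11]. For a known linear system, reachability is undecidable when the inputs range over a finite union of affine subspaces [12].

These reductions choose the matrices, or a nonconvex input set, freely. Here the noise set is a segment and only one row is uncertain. That row ranges over a full-dimensional zonotope, so a reduction cannot list the modes it wants and omit the others. To our knowledge, undecidability was not known for this class.

We borrow three ideas. The matrix encoding of Post's problem in Lemma 1 is classical [9], [13]. Penalizing forbidden patterns is the usual way to impose local rules on the ground states of a spin chain. Deducing limits on certificates from undecidability and quantifier elimination follows Ahmadi and Jungers [14].

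## III. Problem Statement and Preliminaries

We first fix the notation and recall an undecidable problem, and then state our questions.

### A. Set Representations

We write $\langle c,G\rangle=\{c+G\beta:\|\beta\|_\infty\le1\}$ for a zonotope. A matrix zonotope is a zonotope in a space of matrices. Sums of sets are Minkowski sums, and $\mathcal ME=\{Gx:G\in\mathcal M,\ x\in E\}$ is the exact product. The unit vectors are $\mathbf e_k$. Matrix norms are induced norms, and $\operatorname{dist}$ refers to $\|\cdot\|_\infty$.

### B. Post's Correspondence Problem

An instance consists of a finite list $(\mathsf a_i,\mathsf b_i)_{i\in\Gamma}$ of pairs of words over $\{1,2\}$, and an initial pair $(\mathsf a_0,\mathsf b_0)$. It is *solvable* if
$$\mathsf a_0\mathsf a_{i_1}\cdots\mathsf a_{i_k}=\mathsf b_0\mathsf b_{i_1}\cdots\mathsf b_{i_k}$$
for some $k\ge0$ and $i_1,\dots,i_k\in\Gamma$. We use two known facts.

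- **(F1)** Solvability is undecidable for $|\Gamma|=7$. Indeed, the ordinary problem with seven pairs is undecidable [15], and each pair can be tried as the initial one.
- **(F2)** For one fixed list, solvability is undecidable with the initial pair as the only input. This is the reduction in [16, §8.5], applied to a universal machine.

**Lemma 1.** *From the list one can compute nonnegative matrices $M_i\in\mathbb Q^{6\times6}$ with $\|M_i\|_\infty\le1$, and from the initial pair a vector $f\in\mathbb Q^6$ with $\|f\|_1\le1$, with the following property. Let $\pi=(1,0,\dots,0)^\top$ and*
$$\mathcal K=\{cM_{i_1}\cdots M_{i_k}\pi:\ c\ge0,\ k\ge0,\ i_1,\dots,i_k\in\Gamma\}.$$
*The instance is solvable if and only if $f^\top\xi>0$ for some $\xi\in\mathcal K$.*

*Proof.* Let $[\mathsf a]$ be the value of a word in base 3, least significant digit first. This map is injective, and $[\mathsf a\mathsf a']=[\mathsf a]+3^{|\mathsf a|}[\mathsf a']$. Put $\phi(a,b)=(1,a,b,a^2,ab,b^2)^\top$, so that $\pi=\phi(0,0)$. Define $M_i$ and $f$ by
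$$M_i\phi(a,b)=\phi\big([\mathsf a_i]+3^{|\mathsf a_i|}a,\ [\mathsf b_i]+3^{|\mathsf b_i|}b\big),$$
$$f^\top\phi(a,b)=\tfrac12-\big([\mathsf a_0]+3^{|\mathsf a_0|}a-[\mathsf b_0]-3^{|\mathsf b_0|}b\big)^2.$$
Then $f^\top M_{i_1}\cdots M_{i_k}\pi>0$ exactly when $i_1,\dots,i_k$ is a solution. Positive rescaling gives the norm bounds. ∎

Note that $0\in\mathcal K\subseteq\mathbb R^6_{\ge0}$ and $M_i\mathcal K\subseteq\mathcal K$.

### C. Problem Statement

**Model.** The plant is $x_{t+1}=A_0x_t+B_0u_t+w_t$, with $n$ states, $m$ inputs and $w_t\in\mathcal Z_w$. A trajectory of length $T$ gives matrices $X_-$, $X_+$ and $U_-$ of states, successor states and inputs. We require $D=[X_-^\top\ U_-^\top]^\top$ to have full row rank. As in [1], for a gain $K$ we set
$$\mathcal M_{\mathcal D}=(X_+-\mathcal M_w)D^\dagger,\qquad \mathcal M_{\mathcal D,K}=\mathcal M_{\mathcal D}\begin{bmatrix}I\\K\end{bmatrix},$$
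where $\mathcal M_w$ consists of the $n\times T$ matrices with columns in $\mathcal Z_w$. The *exact tube* is
$$E_0=\{0\},\qquad E_{t+1}=\operatorname{conv}(\mathcal M_{\mathcal D,K}E_t+\mathcal Z_w).\tag{1}$$
This is the recursion of [1, Lemma 4] along the zero nominal trajectory. Taking convex hulls does not affect convex constraints. As in [1], the recursion allows a different model at each step.

**Assumption 1** (Assumption 3 in [1])**.** *Some $P\succ0$ satisfies $G^\top PG\prec P$ for all $G\in\mathcal M_{\mathcal D,K}$.*

**Problem statement.** For rational data, we consider two questions.

- **(P1)** Does $E_t\subseteq\mathcal Z_x$ hold for all $t$, where $\mathcal Z_x$ is the state constraint zonotope?
- **(P2)** Is the tube for the noise set $\sigma\mathcal Z_w$ bounded for every $\sigma\in(0,1)$?

Question (P1) is a feasibility question. Suppose that $K=0$, that the zero input is admissible, and that $\mathcal Z_x$ and $\mathcal Z_w$ are centered at the origin. With exact products, the control problem $\mathcal P_N$ of [1] is then feasible at the origin if and only if $E_t\subseteq\mathcal Z_x$ for $t<N$. Indeed, the zero plan produces (1). The tube of any other plan contains this one, because the nominal model lies in $\mathcal M_{\mathcal D}$. Finally, if a translate of the symmetric set $E_t$ fits in $\mathcal Z_x$, then so does $E_t$.

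## IV. Method

We begin with the offline phase, where we design data that produce a prescribed model set. We then choose this set so that its tube simulates Post's problem.

The plant is always the delay line
$$A_0=S,\qquad B_0=[\mathbf e_1\ \ 0_{n\times n}],\qquad \mathcal Z_w=\langle0,\mathbf e_1\rangle,\qquad K=0,\tag{2}$$
where $Sx=(0,x_1,\dots,x_{n-1})^\top$. If this model were known, its tube would equal $[-1,1]^n$ from time $n$ on.

### A. Offline Learning Phase

**Lemma 2** (Realization by data)**.** *Let $H\in\mathbb Q^{J\times n}$ have rank $n$, and let $\eta>0$ be rational. One can compute a rational noise-free trajectory of (2), of length $(n+1)(J+1)$ and with $D$ of full row rank, such that*
$$\mathcal M_{\mathcal D,K}=\{S+\mathbf e_1\beta^\top H:\|\beta\|_\infty\le1\},\tag{3}$$
*and $\|B-B_0\|_\infty\le\eta$ for every $[A\ B]\in\mathcal M_{\mathcal D}$.*

*Proof.* Let $h_j^\top$ be the rows of $H$, and put $Q=H^\top H$ and $b_j=Q^{-1}h_j$. Split the input as $(u,u')\in\mathbb R\times\mathbb R^n$.

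Start at the origin, apply $u=\theta\ge1$ once, and then apply $u=0$ for $n$ steps. Next, for each $j$, steer the state to $b_j$ in $n$ steps and apply $u=0$ once. Set $\tilde h_t=h_j$ at that last step, and $\tilde h_t=0$ at all other times. Throughout, apply $u'_t=\theta(\tilde h_t-Qx_t)$, which does not affect the state.

The columns of $D$ include $(0,\theta,0)$, $(\theta\mathbf e_k,0,-\theta^2Q\mathbf e_k)$ and $(b_j,0,0)$. Since the $b_j$ span $\mathbb R^n$, the matrix $D$ has full row rank. These columns also express every input unit vector with coefficients of size $O(1/\theta)$. As $D^\dagger$ selects least-norm coefficients, its input columns are $O(1/\theta)$.

Let $\tilde H$ have rows $\tilde h_t^\top$. Then $X_-\tilde H=\sum_jb_jh_j^\top=I$ and $U_-\tilde H=0$. The columns of $\tilde H$ lie in the range of $D^\top$, because $\tilde h_t=u_t'/\theta+Qx_t$. Hence
$$D^\dagger\begin{bmatrix}I\\0\end{bmatrix}=D^\dagger D\tilde H=\tilde H.$$
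Since the data are noise-free, $\mathcal M_{\mathcal D}=\{[A_0\ B_0]+\mathbf e_1\beta^\top D^\dagger:\|\beta\|_\infty\le1\}$. Both claims follow for large $\theta$. ∎

The inputs $u'$ serve only to fit the data into one trajectory. If several experiments are allowed, as in [2], one input suffices. Taking one step from each $b_j$ with $u=0$, and one from the origin with $u=\theta$, gives $D^\dagger=\operatorname{diag}(H,1/\theta)$.

By (3), the set $\mathcal M_{\mathcal D,K}x+\mathcal Z_w$ is the segment with endpoints
$$Sx\pm(1+\|Hx\|_1)\mathbf e_1.\tag{4}$$
The data thus act only through the norm $\|Hx\|_1$. We now show that its gradient can be perturbed freely near the vertices of a cube. For a vector with no zero entry, define
$$\omega(v)=\frac{\max_k|v_k|}{\min_k|v_k|}-1.$$
Fix an odd $\nu\le n$, and call $v$ *flat* if $\omega(v)\le1/(2\nu)$.

**Lemma 3** (Prescribing the norm)**.** *For each rational $\kappa>0$ there is $\delta_0=\delta_0(n,\nu,\kappa)>0$ with the following property. Let $\psi:\{\pm1\}^\nu\to\mathbb Q^n$ satisfy $\psi(-s)=-\psi(s)$ and $\|\psi(s)\|_1\le\delta_0$. One can compute a rational $H$ of rank $n$, with $2^\nu+2n-1$ rows, such that every flat $v$ satisfies*
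$$\|Hv\|_1=\frac\kappa\nu\sum_{k=1}^\nu|v_k|+\psi(s)^\top v,\qquad s=(\operatorname{sgn}v_k)_{k\le\nu}.\tag{5}$$
*Moreover, $\|Hv\|_1\le2\kappa\|v\|_\infty$ for all $v$.*

*Proof.* On functions on $\{\pm1\}^\nu$, consider the operator
$$(\mathcal T\zeta)(s)=\sum_{g\in\{\pm1\}^\nu}\operatorname{sgn}(g^\top s)\zeta(g).$$
It is convolution with the majority function. The monomial $\prod_{k\in I}s_k$ is therefore an eigenfunction, with eigenvalue $2^\nu$ times the Fourier coefficient of majority at $I$. That coefficient is nonzero for all odd $|I|$, and is the same positive number for all $|I|=1$ [17, Thm. 5.19]. Thus $\mathcal T$ is invertible on odd functions, and $\sum_g\operatorname{sgn}(g^\top s)g=c_\nu s$ with $c_\nu>0$.

Let $\alpha=\kappa/(\nu c_\nu)$ and $\zeta=\mathcal T^{-1}\psi$. Choose $\delta_0\le\kappa$ so that $\|\zeta(g)\|_1\le\alpha/10$ for all admissible $\psi$ and all $g$. Take the rows $h_g=\alpha g+\zeta(g)$, with $g$ padded by zeros. To obtain rank $n$, replace one row $h_g$ by the $2n$ rows $(h_g\pm\frac\alpha{10}\mathbf e_k)/(2n)$, whose sum is $h_g$.

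Let $v$ be flat and $\mu=\min_k|v_k|$. Then $|g^\top v-\mu g^\top s|\le\mu/2$ and $\|v\|_\infty\le2\mu$. Hence $h_g^\top v$ and $(h_g\pm\frac\alpha{10}\mathbf e_k)^\top v$ are within $0.9\alpha\mu$ of $\alpha\mu g^\top s$. As $|g^\top s|\ge1$, they have the sign of $g^\top s$. Therefore $\|Hv\|_1=\sum_g\operatorname{sgn}(g^\top s)h_g^\top v$, which is (5).

The last bound holds at the vertices of the unit cube by (5), and everywhere by convexity and homogeneity. ∎

### B. Online Control Phase

Fix a rational $\kappa$, with either $0<\kappa\le2^{-n}$ or $\kappa=1$. For arbitrary signs $\tau_t\in\{\pm1\}$, consider
$$y_t=\tau_tr_t,\qquad r_t=1-\kappa+\|Hv_t\|_1,\qquad v_t=(y_{t-1},\dots,y_{t-n})^\top.\tag{6}$$
We have $\operatorname{conv}(\mathcal M\operatorname{conv}V)=\operatorname{conv}(\mathcal MV)$ for any set $V$. By (4), the convex hull of the $2^t$ possible states $v_t$ therefore has the following meaning.

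- For $\kappa<1$, it is $1-\kappa$ times the tube (1) started at $v_0/(1-\kappa)$.
- For $\kappa=1$, it is the convex hull of the points $G_t\cdots G_1v_0$ with $G_j\in\mathcal M_{\mathcal D,K}$.

**Lemma 4** (Flatness)**.** *There is $\delta_1=\delta_1(n,\nu,\kappa)\in(0,\delta_0]$ such that, if $\|\psi(s)\|_1\le\delta_1$ for all $s$ and $v_0\in\{\pm1\}^n$, then every state of (6) is flat.*

*Proof.* We only need $n=2\nu\ge50$, and assume this from now on. If $\kappa\le2^{-n}$, induction gives $1-\kappa\le r_t\le1+2\kappa$. Thus $\omega(v_t)\le4\kappa\le1/(2\nu)$.

Let $\kappa=1$. While the state is flat, $r_t$ is the mean of the previous $\nu$ magnitudes, up to an error of at most $\delta_1\|v_t\|_\infty$. Without errors, the largest magnitude in the state never increases and the smallest never decreases. Moreover, each later magnitude is a convex combination of the current ones, with weight at least $1/\nu$ on the newest. Hence $n$ steps multiply $\omega$ by at most $1-1/\nu$.

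Over $n$ steps, the errors change $\omega$ by $O(\delta_1)$. For small $\delta_1$, a state with $\omega\le1/(4\nu)$ thus stays flat for $n$ steps, after which $\omega\le1/(4\nu)$ again. ∎

We fix a rational $\delta$ and three further constants by
$$\rho=\frac\kappa{2\nu},\qquad0<\delta\le\min\{\delta_1,\rho/8\},\qquad R=\frac{2\rho^{-\nu}}\delta,\qquad\varepsilon=\frac\rho{4R}.\tag{7}$$
They depend only on $n$, $\nu$ and $\kappa$, and they satisfy $8\varepsilon\le\delta$.

#### 1) Encoding words in the signs

Choose $\ell\ge3$ with $2^\ell\ge|\Gamma|+1$. Assign distinct codewords $c(i)\in\{+,-\}^\ell$ to the *labels* $i\in\Gamma\cup\{\#\}$. The *block* with label $i$ is the string
$$c(i)\ \ \underbrace{+-++-+}_{\text{six cells}}\ \ c(i)\ \ -\ \underbrace{+\cdots+}_{\text{marker of length }\ell+2}\ -.$$
Its length is $L=3\ell+10$. We set
$$\nu=4\ell+13,\qquad n=2\nu.$$
Thus $L+6\le\nu$, and $n=50$ when $\ell=3$.

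A string is *legal* if it, or its negative, occurs in a concatenation of blocks. In such a concatenation, only the markers contain $\ell+2$ consecutive equal signs. A legal string of length at least $\nu-1$ contains a whole marker, which determines its orientation and block boundaries.

Consequently, a string of length at least $\nu$ is legal if all its substrings of length $\nu$ are legal. Indeed, consecutive substrings share a marker, and the part of each block that lies in the string fits in one of them.

The *window* at time $t$ is $\tau_{t-\nu}\cdots\tau_{t-1}$. It lists the signs $s$ of (5) in reverse order. We call $t$ a *fault* if its window is illegal. We call $t$ *active* if its window is legal and places position $t$ at a cell.

#### 2) Computing with the magnitudes

We want each magnitude to equal 1, except that the six cells of a block store a vector as small deficits below 1.

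Let $t$ be active, and let it be cell $k$ of a block with label $i$. Let $j_1,\dots,j_6$ be the cells of the preceding block, and $j_0$ the last position of that block. All of them lie in $[t-L-5,t-1]$. The vector read at time $t$ is
$$\xi_t=(r_{j_0}-r_{j_1},\dots,r_{j_0}-r_{j_6})^\top.$$
The intended deficit $d_t$ and the output $o_t$ are
$$(d_t,o_t)=\begin{cases}\big(\varepsilon(M_i\xi_t)_k,\ 0\big),&i\in\Gamma,\\ \big(\varepsilon r_{j_0}\pi_k,\ \varepsilon f^\top\xi_t\big),&i=\#.\end{cases}\tag{8}$$
At inactive times we set $d_t=o_t=0$. Label $i$ thus applies $M_i$, while label $\#$ tests the stored vector and resets it.

The averaging term in (5) would mix these deficits into later magnitudes, and $\psi$ is too small to remove that term. However, each deficit is $\varepsilon$ times a function of older values. A small $\psi$ can therefore recompute it and cancel it exactly. This is why the delay line is twice as long as the window.

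**Definition of $\psi$.** Suppose that the window at $t$ is legal, and extend its block boundaries periodically. Its orientation predicts a sign $\hat\tau_j$ at every position outside the codewords. It also determines the label of every cell that it contains, since one of the two copies of that codeword lies wholly in the window.

For a cell $j\in[t-\nu,t-1]$, let $\tilde d_j$ be formula (8) for $d_j$, evaluated with this label and with each $r_{j'}$ replaced by $\hat\tau_{j'}y_{j'}$. At other positions let $\tilde d_j=0$. Only positions in $[t-n,t-1]$ are read. For a fixed window, each of $d_t$, $o_t$ and $\tilde d_j$ is then a linear form in $v_t$ whose coefficients have 1-norm at most $2\varepsilon$. Define
$$\psi(s)^\top v_t=\begin{cases}o_t-d_t+\dfrac\kappa\nu\displaystyle\sum_{j=t-\nu}^{t-1}\tilde d_j,&\text{legal window},\\ -\delta\,\tau_{t-1}y_{t-1},&\text{illegal window}.\end{cases}\tag{9}$$
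Negating a window preserves its legality, boundaries and labels, and negates the predicted signs. Hence $\psi$ is odd. Also $\|\psi(s)\|_1\le\max\{6\varepsilon,\delta\}=\delta$, so Lemmas 3 and 4 apply.

**Slack dynamics.** Define
$$z_t=1-r_t-d_t,\qquad\bar z_t=\frac\kappa\nu\sum_jz_j,$$
where sums over $j$ run from $t-\nu$ to $t-1$. Substituting (5) and (9) into (6) gives
$$z_t=\bar z_t+\frac\kappa\nu\sum_j(d_j-\tilde d_j)-o_t\qquad\text{at a legal window},\tag{10}$$
$$z_t=\bar z_t+\frac\kappa\nu\sum_jd_j+\delta r_{t-1}\qquad\text{at a fault}.\tag{11}$$
If $[t-\nu,t]$ contains no fault, then $\tau_{t-n}\cdots\tau_{t-1}$ is legal. All predicted signs and labels are then correct, so $\tilde d_j=d_j$ and
$$z_t=\bar z_t-o_t.\tag{12}$$

**Initial state.** Fix any label in $\Gamma$ and call its block *idle*. For $t<0$, let $r_t=1$, and let the signs be idle blocks, the last one ending at time $-1$. In this history $d_t=o_t=z_t=0$, and every vector read is zero. Denote the resulting state $v_0$ by $v^\circ$. By (8) and (12), one more idle block returns $v^\circ$ to itself. From now on, (6) starts at $v^\circ$.

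#### 3) Correctness of the simulation

The main step is to show that illegal sign sequences cannot create a violation.

**Lemma 5** (Unsolvable instances)**.** *Suppose that $f^\top\xi\le0$ on $\mathcal K$. For every sign sequence and every $t$:*

*(a) $z_t\ge\rho z_{t-1}\ge0$;*

*(b) $\operatorname{dist}(\xi_t,\mathcal K)\le Rz_{t-1}$ if $t$ is active;*

*(c) $r_t\le1$.*

*Proof.* The claims hold for $t<0$. Assume that they hold before time $t$. All earlier magnitudes lie in $[0,1]$, so $|d_j|\le\varepsilon$ for $j\le t$, $|o_t|\le\varepsilon$, and $|\tilde d_j|\le2\varepsilon$. Also $\bar z_t\ge2\rho z_{t-1}$. We prove (a) and (b) in three cases.

*Case 1: $t$ is a fault.* Claim (b) is vacuous. By (11) and $\delta\le\rho$,
$$z_t\ge\rho z_{t-1}+\delta(z_{t-1}+r_{t-1})-\varepsilon\ge\rho z_{t-1}+\delta/2,$$
where we used $z_{t-1}+r_{t-1}=1-d_{t-1}\ge1-\varepsilon$.

*Case 2: $t$ is not a fault, but $[t-\nu,t-1]$ contains one.* Case 1 at that fault, followed by (a), gives $z_{t-1}\ge\rho^\nu\delta/2=1/R$. Claim (b) follows from $\|\xi_t\|_\infty\le1$ and $0\in\mathcal K$. By (10) and $4\varepsilon=\rho/R$,
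$$z_t\ge2\rho z_{t-1}-4\varepsilon\ge\rho z_{t-1}.$$

*Case 3: $[t-\nu,t]$ contains no fault.* If $t$ is inactive, (12) gives (a). Suppose that $t$ is active. Since $d_{j_0}=0$,
$$(\xi_t)_k=d_{j_k}+z_{j_k}-z_{j_0},\qquad k=1,\dots,6.$$
The times $j_1,\dots,j_6$ are active, have the same label, and read the same vector. Hence $(d_{j_1},\dots,d_{j_6})^\top$ is either a nonnegative multiple of $\pi$, or $\varepsilon M_i\xi_{j_1}$ for some $i$. By (b), it lies within $\varepsilon Rz_{j_1-1}$ of $\mathcal K$.

By (a), we have $0\le z_j\le\rho^{-\nu}z_{t-1}$ for $j\in[t-\nu,t-1]$. This range includes $j_1-1$, since $L+6\le\nu$. Therefore
$$\operatorname{dist}(\xi_t,\mathcal K)\le(1+\varepsilon R)\rho^{-\nu}z_{t-1}\le Rz_{t-1},$$
which is (b). The hypothesis on $f$ now gives $o_t\le\varepsilon Rz_{t-1}\le\rho z_{t-1}$, and (12) gives (a).

It remains to prove (c). The matrices $M_i$ and the vectors in $\mathcal K$ are nonnegative. Hence (a), (b) and (8) give $d_t\ge-\varepsilon Rz_{t-1}\ge-z_t$ in all cases. Thus $r_t=1-z_t-d_t\le1$. ∎

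**Lemma 6** (Solvable instances)**.** *Suppose that $f^\top M_{i_1}\cdots M_{i_k}\pi>0$. Then some sign sequence produces a magnitude $r_t>1$. If $\kappa=1$, there is also $\gamma>0$ such that $(1+\gamma)v^\circ$ is a limit of states of (6).*

*Proof.* Use the blocks with labels $\#,i_k,\dots,i_1,\#$, followed by idle blocks forever. There are no faults, so (12) always holds.

The first $\#$ block reads zero and stores $\varepsilon\pi$. The slack stays zero until the cells of the second $\#$ block, which read $\varepsilon^{k+1}M_{i_1}\cdots M_{i_k}\pi$. Their outputs are positive, and all later outputs vanish. By (12), $z_t<0$ from the first of these cells on. At the next inactive time, $r_t=1-z_t>1$.

If $\kappa=1$, each slack after these cells is the mean of the previous $\nu$. The averaging argument of Lemma 4 shows that $z_t$ converges. Its limit $-\gamma$ is negative, because the maximum of $\nu$ consecutive slacks is eventually negative and does not increase.

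In each idle block, the vector of deficits is $\varepsilon M_i$ times the previous one, plus a term that tends to zero. Thus $d_t\to0$ and $r_t\to1+\gamma$. The states at the block boundaries converge to $(1+\gamma)v^\circ$. ∎

The next lemma passes from the initial state $v^\circ$ to the tube started at the origin.

**Lemma 7.** *Let $\kappa\le2^{-n}$. Then Assumption 1 holds with $P=\operatorname{diag}(2^{-1},\dots,2^{-n})$. Moreover, a closed convex set contains all the sets $(1-\kappa)E_t$ if and only if it contains all the states of (6).*

*Proof.* Let $V(x)=x^\top Px\ge2^{-n}\|x\|_\infty^2$. For every $G$ in (3),
$$V(Gx)\le\tfrac12V(x)+2\kappa^2\|x\|_\infty^2\le\tfrac34V(x).$$
Two trajectories driven by the same matrices and noise therefore approach each other at a uniform rate. Hence the Hausdorff distance between $(1-\kappa)E_t$ and the convex hull of the possible states $v_t$ tends to zero.

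The sets $E_t$ increase with $t$, since $0\in\mathcal Z_w$. This proves the "if" part. For the converse, every state of (6) is reached at arbitrarily late times, by inserting idle blocks first. ∎

#### 4) Undecidability

We can now answer (P1).

**Theorem 1.** *Consider (2) with $n=50$ and $m=51$. For every $\eta>0$ there is a rational box $\mathcal Z_x$ for which (P1) is undecidable, with the data as the only input. This holds even for noise-free data of the fixed length $T=51(2^{25}+100)$ that satisfy Assumption 1, and for which every model in $\mathcal M_{\mathcal D}$ is within $\eta$ of $[A_0\ B_0]$ in $\|\cdot\|_\infty$.*

*Proof.* We may assume that $\eta$ is rational. Take $\ell=3$, $\kappa=\min\{2^{-50},\eta/4\}$ and $\mathcal Z_x=(1-\kappa)^{-1}[-1,1]^{50}$. Fix the constants (7).

Given an instance with $|\Gamma|=7$, compute $\psi$ from (9), $H$ from Lemma 3, and the data from Lemma 2 with tolerance $\eta/2$. Every model is within $2\kappa+\eta/2\le\eta$ of the plant, and Assumption 1 holds by Lemma 7.

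By Lemmas 1 and 5–7, the tube stays in $\mathcal Z_x$ if and only if the instance is unsolvable. The claim follows from (F1). ∎

The instance can also be moved from the data into the constraint.

**Theorem 2.** *For some $n$, there is one rational data set for (2), satisfying Assumption 1, for which (P1) is undecidable with a rational parallelotope $\mathcal Z_x$ as the only input.*

*Proof.* Take the list in (F2), and add the pair of empty words, whose matrix is $I$. Take $\kappa=2^{-n}$, and build the data with the zero vector in place of $f$. They do not depend on the initial pair, and Lemma 5 applies to them.

Consider the window, with positive orientation, at the first cell of a $\#$ block that follows the block of the empty pair. Since $\nu=L+\ell+3$, it contains no earlier codeword. It is thus a fixed string $(\tau_j^*)$. Given an initial pair with vector $f$, define the linear form
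$$q^\top v_t=\frac\kappa\nu\sum_j(\tau_j^*y_j+\tilde d_j)+\varepsilon f^\top\tilde\xi_t.$$
Here $\tilde d_j$ and $\tilde\xi_t$ are the formulas for $d_j$ and $\xi_t$, evaluated with the labels and signs predicted by this fixed window. We claim that $q^\top v_t\le\kappa$ at all states of (6) if and only if the instance is unsolvable.

Suppose that it is unsolvable. If the actual window differs from $(\tau_j^*)$, one of the terms $\tau_j^*y_j$ is negative. Lemma 5(c) then gives $q^\top v_t\le\kappa-2\rho+4\varepsilon<\kappa$. If the windows agree, then
$$\kappa-q^\top v_t=\bar z_t+\frac\kappa\nu\sum_j(d_j-\tilde d_j)-\varepsilon f^\top\xi_t.$$
In Case 2 of Lemma 5, this is at least $2\rho z_{t-1}-4\varepsilon\ge0$. In Case 3, it is at least $(2\rho-\varepsilon R)z_{t-1}\ge0$, by Lemma 5(b).

Suppose instead that $i_1,\dots,i_k$ is a solution. Use the labels $\#,i_k,\dots,i_1$, then the empty pair, and then $\#$. The slack stays zero. At the first cell of the last block, $q^\top v_t=\kappa+\varepsilon f^\top\xi_t>\kappa$. This proves the claim.

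Position $t-1$ belongs to a codeword, so $q_1=\pm\kappa/\nu\ne0$. Hence
$$\mathcal Z_x=(1-\kappa)^{-1}\{v:\ |q^\top v|\le\kappa,\ \ |v_k|\le1\text{ for }k\ge2\}$$
is a parallelotope. By Lemmas 5 and 7 and the symmetry of $E_t$, it contains the tube exactly when the instance is unsolvable. We conclude by (F2). ∎

We finally drop Assumption 1 and answer (P2).

**Theorem 3.** *For (2) with $n=50$ and $m=51$, question (P2) is undecidable, with a rational noise-free data set of fixed length as the only input.*

*Proof.* Use the construction with $\ell=3$ and $\kappa=1$, and write $\mathcal M$ for the set (3). Scaling the noise set by $\sigma$ replaces each $G\in\mathcal M$ by $G^\sigma=(1-\sigma)S+\sigma G$. Every state of (6) has the form $\Pi v^\circ$ for a product $\Pi$ of matrices in $\mathcal M$. Let $\Pi^\sigma$ be the product of the corresponding $G^\sigma$.

During the first $n$ steps, the magnitudes stay within $2n\delta\le1/4$ of 1. The $2^n$ possible states $v_n=\Pi v^\circ$ thus realize every sign pattern, with magnitudes at least $3/4$. Comparing support functions gives
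$$\tfrac12[-1,1]^n\subseteq\operatorname{conv}\{\Pi^\sigma v^\circ\}\tag{13}$$
for these products and all $\sigma\le1$ close enough to 1.

*Unsolvable instances.* By Lemma 5, every product of matrices in $\mathcal M$ maps $v^\circ$ into $[-1,1]^n$. By (13) with $\sigma=1$, every such product has $\infty$-norm at most 2. Thus $|x|=\sup_\Pi\|\Pi x\|_\infty$, with the empty product included, is a norm in which all matrices in $\mathcal M$ are nonexpansive.

Expand a product of $n$ matrices $G^\sigma$. Since $S\in\mathcal M$ and $S^n=0$, its norm is at most $1-(1-\sigma)^n$. Hence the tube is bounded for every $\sigma<1$.

*Solvable instances.* By Lemma 6, there is a product $\Pi$ such that
$$\|\Pi^\sigma v^\circ-(1+\gamma)v^\circ\|_\infty<\gamma/2$$
for $\sigma=1$. Choose $\sigma<1$ for which both this inequality and (13) hold.

Suppose that the tube at this level is bounded. The closure of $\bigcup_tE_t$ is then the unit ball of a norm in which all $G^\sigma$ are nonexpansive. Rescale this norm so that $|v^\circ|=1$. By (13), $|x|\le2\|x\|_\infty$ for all $x$. Therefore
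$$1\ge|\Pi^\sigma v^\circ|>(1+\gamma)-\gamma=1,$$
a contradiction.

Thus (P2) holds exactly for the unsolvable instances, and (F1) applies. ∎

The proof also shows that the products of $\mathcal M$ are bounded exactly for the unsolvable instances. Passing to the vertices of $\mathcal M$, boundedness of all products is undecidable for finite sets of $50\times50$ *companion* matrices. The phenomenon of [8], [9] therefore already occurs for a scalar recurrence with switching coefficients.

## V. Consequences for tube design

Call a set $\mathcal I$ *invariant* if $0\in\mathcal I$ and $\mathcal M_{\mathcal D,K}\mathcal I+\mathcal Z_w\subseteq\mathcal I$. A *format* specifies a Boolean combination of finitely many polynomial inequalities of given degrees, with unspecified real coefficients. A set is semialgebraic if it has some format. Examples are zonotopes, polytopes, ellipsoids, constrained polynomial zonotopes, and sublevel sets of a maximum of quadratic forms.

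**Corollary 1.**

*(i) Among the data sets of Theorem 1, there is one whose tube stays in $\mathcal Z_x$, although $\mathcal Z_x$ contains no semialgebraic invariant set.*

*(ii) For the data sets of Theorem 1 whose tube leaves $\mathcal Z_x$, no computable function of the data bounds the first exit time.*

*(iii) Among the data sets of Theorem 3, there is one whose tube is bounded for all $\sigma<1$, although every format fails to provide a bounded invariant set at some $\sigma<1$.*

*Proof.* For a given format, the existence of an invariant set inside $\mathcal Z_x$ is a first-order sentence over the reals. It is therefore decidable [18], and it implies (P1). If (i) failed, we could decide Post's problem by searching in parallel for a solution and for such a format.

The same argument proves (iii), using the sentence "for every $\sigma\in(0,1)$ there is a bounded invariant set of this format". A bound as in (ii) would reduce (P1) to checking finitely many rational polytopes. ∎

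By (i), the invariant zonotope of [1, Lemma 5] cannot always be fitted inside a constraint that the tube satisfies, however many generators it has. By (ii), there is no computable horizon whose feasibility guarantees that of all longer ones. By (iii), no fixed number of quadratic Lyapunov functions certifies all tolerable noise levels, even for a single data set.

**What remains computable.** Under Assumption 1, let $|x|=(x^\top Px)^{1/2}$, with unit ball $\mathbb B$. Let $\lambda<1$ bound the induced norms of the models, and let $\bar w=\max_{w\in\mathcal Z_w}|w|$. Every trajectory from the origin has norm at most $\bar w/(1-\lambda)$. Restarting it from the origin $t$ steps before its end moves the endpoint by at most $\lambda^t$ times this amount. Hence
$$E_t\ \subseteq\ \overline{\textstyle\bigcup_sE_s}\ \subseteq\ E_t+\frac{\lambda^t\bar w}{1-\lambda}\,\mathbb B.$$
Question (P1) can thus be answered whenever the limiting tube leaves $\mathcal Z_x$ or lies in its interior. The undecidability comes from the remaining case, in which it touches the boundary from inside.

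## VI. Conclusion

We studied how far the error tube of [1] can be tightened. Under a common quadratic Lyapunov function, its over-approximation can be made arbitrarily small. However, no algorithm gives a necessary and sufficient test of feasibility at all horizons, even for a 50-state delay line with scalar noise and arbitrarily accurate data. Without the Lyapunov and accuracy assumptions, boundedness at all noise levels below a given one is undecidable.

Our results assume a given gain, use very long designed data sets, and let the model vary in time as the tube recursion does. They do not address boundedness at one prescribed noise level. Future work includes finding the least number of states for which (P1) is undecidable, and treating tubes that keep the unknown model constant.
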